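\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Reals}{\mathbb R}
\newcommand{\Rmax}{R_{\max}}
\newcommand{\Lp}{L_{\mathrm{pair}}}
\newcommand{\out}{\theta_{\mathrm{OUT}}}

\title{Sample Complexity of Defensive Policy Gradient\\[4pt]
\large A Short Proof from a Two-Point Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Paczolay, Papini, Metelli, Harmati and Restelli proved that their Defensive Policy Gradient algorithm (DEF-PG) reaches an $\epsilon$-stationary point with $O(\epsilon^{-3})$ trajectories, with no hypothesis on the variance of importance weights. The core of their proof is a weighted Hellinger estimate, obtained by integrating along a path of policies. We give a simpler proof in which that estimate is not needed. It rests on an elementary inequality for two positive numbers and two vectors, applied to each trajectory separately. Only on-policy second moments remain, and one of them also controls the large-batch updates. The proof is self-contained and gives the full theorem, for the same algorithm, assumptions and parameters, with no loss in any constant.
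\end{abstract}

\section{Introduction}\label{sec:intro}

Policy gradient methods improve a parametric policy by stochastic gradient ascent on its expected return $J$. Their main cost is interaction with the environment. A standard measure of this cost is the number of trajectories needed to output a parameter $\out$ with
\[
\E\|\nabla J(\out)\|\le\epsilon .
\]
For REINFORCE \citep{williams}, $O(\epsilon^{-4})$ trajectories suffice \citep{yuan}. Stochastic variance reduction, brought to this setting by \citet{papini18}, lowers the count to $O(\epsilon^{-3})$ \citep{xu,gargiani}. It does so by estimating the gradients of two policies from one trajectory, which calls for importance weights. These analyses assume that the weights have uniformly bounded variance. \citet{zhang} and \citet{barakat} avoid the assumption by truncating or normalizing the steps.

\citet{pacz24,pacz26} avoid it by drawing each trajectory from a mixture of the two policies. Their main theorem \citep[Theorem~6]{pacz26} says that the resulting algorithm, DEF-PG, keeps the $O(\epsilon^{-3})$ rate. The hard step is to show that the two weighted gradient estimates are close in mean square when the two parameters are close. For this they compare a chi-square-type integral with a Hellinger integral weighted by the trajectory length. They then bound the latter by differentiating the square root of the trajectory density along a segment of parameters and controlling the Fisher information of every policy on it. This suggests a question:

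\begin{center}
\emph{Can DEF-PG be analyzed one trajectory at a time, without weakening its guarantee?}
\end{center}

We show that it can. For vectors $x,y$ and positive numbers $a,b$ with $a+b=1$,
\begin{equation}\label{eq:identity}
ax-by=(a-b)(ax+by)+2ab\,(x-y).
\end{equation}
Let $x,y$ be the two gradient estimates on a trajectory, and let $a,b$ be proportional to its likelihoods under the two policies. Then $|a-b|$ is at most half the absolute log-likelihood ratio, which bounded scores control on every trajectory. In $ax+by$, each estimate is multiplied by the likelihood of its own policy, so this vector is controlled by on-policy moments. The term $x-y$ is small because the scores are continuous. These three observations settle the hard step.

The rest is the known analysis of PAGE \citep{li21a,li21b}, which we also prove in full. We work with the formulation of \citet{pacz26} throughout. The black-box lower bounds in that paper are separate results and are not treated here.

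\section{Preliminaries}\label{sec:prelim}

\paragraph{Policy optimization.}
Consider a Markov decision process with discount factor $\gamma\in[0,1)$ and policies $\pi_\theta$, $\theta\in\Reals^d$. At time $h\ge0$ the agent is in state $S_h$, draws $A_h\sim\pi_\theta(\cdot\mid S_h)$ and earns $R_{h+1}=R(S_h,A_h)$. The initial distribution, the transition kernel and the reward function do not depend on $\theta$. Writing $\E_\theta$ for expectation under $\pi_\theta$, and $\theta_0$ for the initial parameter, we set
\[
J(\theta)=\E_\theta\sum_{h\ge0}\gamma^hR_{h+1},
\qquad
\Delta=\sup_\theta J(\theta)-J(\theta_0).
\]
We keep the standing conventions of \citet{pacz26}: $\pi_\theta(a\mid s)$ is differentiable in $\theta$, its support does not depend on $\theta$, and gradients commute with the relevant integrals and discounted sums. In particular, the \emph{score} $\nabla\log\pi_\theta(a\mid s)$ has mean zero when $a\sim\pi_\theta(\cdot\mid s)$.

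\paragraph{Geometric stopping.}
A trajectory $\tau$ consists of the first $H$ transitions, where $H$ is independent of the process and $\mathbb P(H>h)=\gamma^h$ for $h\ge0$. Let $M_k=\E H^k$. We write $p_\theta$ for the density of $\tau$ with respect to a fixed reference measure, and we integrate over the common support of these densities. Only the policy factors depend on $\theta$, so
\begin{equation}\label{eq:ratio}
\frac{p_\theta(\tau)}{p_{\theta'}(\tau)}
=\prod_{h<H}\frac{\pi_\theta(A_h\mid S_h)}{\pi_{\theta'}(A_h\mid S_h)} .
\end{equation}

\paragraph{Gradient estimation.}
The GPOMDP estimator \citep{baxter} is
\[
g(\theta,\tau)=\sum_{h<H}R_{h+1}Z_h(\theta),
\qquad
Z_h(\theta)=\sum_{\ell=0}^{h}\nabla\log\pi_\theta(A_\ell\mid S_\ell).
\]
It satisfies $\E_\theta\, g(\theta,\tau)=\nabla J(\theta)$. Indeed, differentiation under the integral gives $\nabla\E_\theta R_{h+1}=\E_\theta[R_{h+1}Z_h(\theta)]$, and the $h$-th term survives the stopping with probability $\gamma^h$, independently of its value.

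\section{Algorithm}\label{sec:algo}

We recall DEF-PG. Fix $\alpha\in(0,1)$ and let $m_\alpha=\min\{\alpha,1-\alpha\}$. To compare two parameters $\theta,\theta'$, run $\pi_\theta$ with probability $\alpha$ and $\pi_{\theta'}$ otherwise. The density of the resulting trajectory and the \emph{defensive difference} computed from it are
\[
q_{\theta,\theta'}=\alpha p_\theta+(1-\alpha)p_{\theta'},
\qquad
D(\theta,\theta';\tau)=
\frac{p_\theta(\tau)\,g(\theta,\tau)-p_{\theta'}(\tau)\,g(\theta',\tau)}{q_{\theta,\theta'}(\tau)} .
\]
By \eqref{eq:ratio}, $D$ can be evaluated without knowing the environment. Integrating against $q_{\theta,\theta'}$ cancels the denominator, so
\begin{equation}\label{eq:unbiased}
\E_{\tau\sim q_{\theta,\theta'}}D(\theta,\theta';\tau)=\nabla J(\theta)-\nabla J(\theta').
\end{equation}
Algorithm~\ref{alg} uses these differences to track the gradient between occasional large batches. Every trajectory and every coin uses fresh randomness.

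\begin{algorithm}[h]
\caption{DEF-PG \citep[Algorithm~2]{pacz26}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\theta_0$, batch sizes $N,B$, step size $\eta$, refresh probability $\rho\in(0,1)$, $\alpha$, $T$
\State $v_0\gets\frac1N\sum_{i=1}^N g(\theta_0,\tau_i)$ with $\tau_i\sim p_{\theta_0}$
\For{$t=0,\dots,T-1$}
  \State $\theta_{t+1}\gets\theta_t+\eta v_t$
  \If{a coin with success probability $\rho$ succeeds}
    \State $v_{t+1}\gets\frac1N\sum_{i=1}^N g(\theta_{t+1},\tau_i)$ with $\tau_i\sim p_{\theta_{t+1}}$
  \Else
    \State $v_{t+1}\gets v_t+\frac1B\sum_{i=1}^B D(\theta_{t+1},\theta_t;\tau_i)$ with $\tau_i\sim q_{\theta_{t+1},\theta_t}$
  \EndIf
\EndFor
\State \textbf{Output:} $\out$, drawn uniformly from $\theta_0,\dots,\theta_{T-1}$
\end{algorithmic}
\end{algorithm}

\section{Sample Complexity Upper Bounds}\label{sec:upper}

In this section we state four short facts and deduce the theorem from them. The four facts are proved in Appendix~\ref{app}. The hypotheses are exactly those of \citet[Theorem~6]{pacz26}.

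\begin{assumption}[Smoothness]\label{as:smooth}
The gradient $\nabla J$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Rewards]\label{as:reward}
$|R(s,a)|\le\Rmax$ for all $s,a$. In particular, $\Delta<\infty$.
\end{assumption}

\begin{assumption}[Scores]\label{as:score}
For all $\theta,\theta'$ and $s$:
\begin{enumerate}
\item[(i)] $\|\nabla\log\pi_\theta(a\mid s)\|\le C_1$ for all $a$;
\item[(ii)] $\E_{a\sim\pi_\theta(\cdot\mid s)}\|\nabla\log\pi_\theta(a\mid s)-\nabla\log\pi_{\theta'}(a\mid s)\|^2\le L_S^2\|\theta-\theta'\|^2$.
\end{enumerate}
\end{assumption}

\paragraph{On-policy estimates.}
We record the usual second-moment bounds conditionally on the length $H$. In this form they serve both branches of the algorithm.

\begin{proposition}[On-policy moments]\label{prop:moments}
Under Assumptions~\ref{as:reward} and~\ref{as:score}, for all $\theta,\theta'$,
\begin{align}
\E_\theta\big[\|g(\theta,\tau)\|^2\,\big|\,H\big]&\le\Rmax^2C_1^2H^3,\label{eq:size}\\
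\E_\theta\big[\|g(\theta,\tau)-g(\theta',\tau)\|^2\,\big|\,H\big]&\le\Rmax^2L_S^2H^4\|\theta-\theta'\|^2.\label{eq:diff}
\end{align}
\end{proposition}

\paragraph{Variance-reduced policy gradient.}
The next inequality is the key step. It involves no probability.

\begin{lemma}[Two-point inequality]\label{lem:two}
For all $a,b>0$ and $x,y\in\Reals^d$,
\[
\frac{\|ax-by\|^2}{a+b}
\le\frac12\Big(\log\frac ab\Big)^2\big(a\|x\|^2+b\|y\|^2\big)+\frac{a+b}2\,\|x-y\|^2 .
\]
\end{lemma}

When $a,b$ are the two trajectory densities and $x,y$ the two estimates, the right-hand side integrates to a sum of on-policy expectations. This gives the continuity of the defensive difference.

\begin{lemma}[Defensive difference]\label{lem:coupling}
Under Assumptions~\ref{as:reward} and~\ref{as:score}, for all $\theta,\theta'$,
\[
\E_{\tau\sim q_{\theta,\theta'}}\|D(\theta,\theta';\tau)\|^2
\le\frac{\Rmax^2}{m_\alpha}\big(C_1^4M_5+L_S^2M_4\big)\|\theta-\theta'\|^2 .
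\]
\end{lemma}

The last ingredient is a version of the guarantee of \citet{li21a}.

\begin{lemma}[PAGE recursion]\label{lem:page}
Let Assumptions~\ref{as:smooth} and~\ref{as:reward} hold. Suppose that, for all $\theta,\theta'$,
\[
\E_\theta\|g(\theta,\tau)\|^2\le\nu^2,
\qquad
\E_{\tau\sim q_{\theta,\theta'}}\|D(\theta,\theta';\tau)\|^2\le\Lp^2\|\theta-\theta'\|^2 .
\]
Put $\kappa=\Lp\sqrt{(1-\rho)/(\rho B)}$. If $0<\eta\le1/(L+\kappa)$, then for all $N,B,T\ge1$ Algorithm~\ref{alg} satisfies
\[
\E\|\nabla J(\out)\|^2\le\frac{2\Delta}{\eta T}+\frac{\nu^2}N .
\]
\end{lemma}

\begin{theorem}[Sample complexity of DEF-PG]\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:score} hold, let $\alpha\in(0,1)$ and $\epsilon>0$, and let $\nu,\Lp$ be any positive numbers with
\begin{equation}\label{eq:constants}
\nu^2\ge\frac{6C_1^2\Rmax^2}{(1-\gamma)^3},
\qquad
\Lp^2\ge\frac{\Rmax^2}{m_\alpha}\big(C_1^4M_5+L_S^2M_4\big).
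\end{equation}
Run Algorithm~\ref{alg} with positive integers $N,B,T$ and parameters $\rho,\eta$ such that
\[
N\ge\max\Big\{2,\frac{3\nu^2}{\epsilon^2}\Big\},\qquad
\rho=\frac1N,\qquad
\eta=\frac1{2\big(L+\Lp\sqrt{(N-1)/B}\big)},\qquad
T\ge\frac{6\Delta}{\eta\epsilon^2}.
\]
Then $\E\|\nabla J(\out)\|\le\epsilon$, and the expected number of trajectories is
\[
N_{\mathrm{TOT}}=N+T\Big(1+B-\frac BN\Big).
\]
For $B=1$, the least admissible $N$, and any admissible $T\le\max\{N,\lceil6\Delta/(\eta\epsilon^2)\rceil\}$,
\begin{equation}\label{eq:total}
N_{\mathrm{TOT}}\le6+\frac{9\nu^2}{\epsilon^2}+\frac{24\Delta(L+\Lp)}{\epsilon^2}+\frac{42\Delta\Lp\nu}{\epsilon^3}=O(\epsilon^{-3}).
\end{equation}
\end{theorem}

\begin{proof}
Since $M_3\le\E[H(H+1)(H+2)]=6/(1-\gamma)^3$, averaging \eqref{eq:size} gives $\E_\theta\|g(\theta,\tau)\|^2\le\nu^2$. Lemma~\ref{lem:coupling} gives the other moment condition of Lemma~\ref{lem:page}, and $\kappa=\Lp\sqrt{(N-1)/B}$. Hence
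\[
\big(\E\|\nabla J(\out)\|\big)^2\le\E\|\nabla J(\out)\|^2\le\frac{\epsilon^2}3+\frac{\epsilon^2}3 .
\]
The first batch has $N$ trajectories, and an iteration uses $\rho N+(1-\rho)B=1+B-B/N$ on average. For the last choice of parameters, $N_{\mathrm{TOT}}\le N+2T\le3N+12\Delta/(\eta\epsilon^2)$. Substituting $N\le2+3\nu^2/\epsilon^2$ and $\sqrt{N-1}\le1+\sqrt3\,\nu/\epsilon$ gives \eqref{eq:total}.
\end{proof}

\begin{remark}[The original statement]
Theorem~6 of \citet{pacz26} is the special case
\[
\nu^2=\frac{8C_1^2\Rmax^2}{(1-\gamma)^3},
\qquad
\Lp^2=\frac{\Rmax^2}{m_\alpha}\big(C_1^4M_5+2L_S^2M_4\big),
\qquad B\le N\le T .
\]
The additive $6$ in \eqref{eq:total} is absorbed by the next term when $\epsilon\le\nu$. When $\epsilon>\nu$, every parameter is already $\epsilon$-stationary. As in the original, the best bound is obtained at $\alpha=1/2$.
\end{remark}

\begin{remark}[Why no power of the horizon is lost]
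The customary splitting $ax-by=(a-b)x+b(x-y)$ leaves $g(\theta,\tau)$ to be integrated under the mixture, where its scores are not centered. The original proof therefore bounds $\|g\|^2$ by its worst case, of order $H^4$. To reach $M_5$ it must then bound the squared difference of the weights at order $H$, which is the task of the Hellinger estimate. Identity~\eqref{eq:identity} keeps each estimate with its own policy, where $\|g\|^2$ has mean of order $H^3$. The immediate bound of order $H^2$ on the squared log-likelihood ratio is then enough. Table~\ref{tab} compares the two routes.
\end{remark}

\begin{table}[h]
\centering\small
\caption{How each quantity is controlled. Both proofs end with the PAGE recursion.}\label{tab}
\medskip
\begin{tabular}{@{}p{0.23\textwidth}p{0.42\textwidth}p{0.27\textwidth}@{}}
\toprule
\textbf{Quantity}&\textbf{\citet{pacz26}}&\textbf{This paper}\\
\midrule
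Difference of the weights&Comparison with a weighted Hellinger integral, differentiation of $\sqrt{p_\theta}$ along a segment, and a Fisher information bound on the segment&$|\tanh u|\le|u|$ and the mean value theorem, on each trajectory\\[3pt]
Size of $g$ inside $D$&Separate worst-case bound&Equation~\eqref{eq:size}\\[3pt]
Large-batch variance&Separate Minkowski series in $\sqrt\gamma$&Equation~\eqref{eq:size} again\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Works}\label{sec:related}

\paragraph{Defensive policy gradient.}
The algorithm, the assumptions and the theorem are due to \citet{pacz24,pacz26}. So is the division of the proof into moment bounds and a PAGE recursion. Our contribution is the proof of Lemma~\ref{lem:coupling} through Lemma~\ref{lem:two}, which takes the place of Lemmas~4 and~11 of the 2026 version. Their Lemma~4 also bounds the variances of the individual weights; the theorem does not need those bounds, and we do not reprove them. \citet{cesani} use defensive sampling under the same score assumptions to obtain global convergence under weak gradient domination. They state an on-policy variance bound with constant $4$ where we have $6$, and they also rely on a mean-square smoothness lemma. We have not compared our argument with the proof of that lemma in their appendix.

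\paragraph{Pathwise control of importance weights.}
The bound \eqref{eq:log} on the log-likelihood ratio is known. It underlies the gradient truncation of \citet{zhang} and the normalized steps of \citet[Lemma~4.3]{barakat}. An ordinary importance weight is the exponential of this log-ratio, so those methods must keep every step short. In Lemma~\ref{lem:two} the logarithm is never exponentiated, and steps of any length are allowed. The orthogonality argument behind \eqref{eq:size} is standard \citep{papini22,yuan}.

\paragraph{Mixture importance sampling.}
Defensive mixtures come from \citet{hesterberg} and \citet{owen}, and their weights are those of the balance heuristic of \citet{veach}. Writing such weights as logistic functions of a log-likelihood ratio goes back at least to \citet{bennett}; see \citet{shirts} for the mixture viewpoint. The scalar bound $2|a-b|/(a+b)\le|\log(a/b)|$ in the proof of Lemma~\ref{lem:two} is the classical inequality between the logarithmic and arithmetic means \citep{carlson}.

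\paragraph{Analysis of PAGE.}
The two one-step inequalities in the proof of Lemma~\ref{lem:page} are those of \citet{li21a}; see also the short exposition by \citet{li21b}. We unroll the error recursion before summing it. This routine change removes an initialization term, and with it the condition $T\ge N$.

\section{Conclusion}

The $O(\epsilon^{-3})$ guarantee for DEF-PG follows from two on-policy moment bounds, one algebraic identity and the usual PAGE argument. No divergence between trajectory distributions has to be estimated. Lemma~\ref{lem:two} holds for any pair of positive densities, so it may also be useful for Gaussian policies. Their scores are unbounded, and the pathwise bound on the log-likelihood ratio would have to be replaced by a moment bound.

\appendix

\section{Proofs of Upper Bounds}\label{app}

\subsection{Proof of Proposition~\ref{prop:moments}}

Condition on $H=n$. By independence, $\tau$ is then distributed as the first $n$ steps under $\pi_\theta$. For any vectors $z_0,\dots,z_{n-1}$, Cauchy--Schwarz gives
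\[
\Big\|\sum_{h<n}R_{h+1}z_h\Big\|^2\le\Rmax^2\,n\sum_{h<n}\|z_h\|^2 .
\]
For \eqref{eq:size}, take $z_h=Z_h(\theta)$. This is a sum of at most $n$ scores. Each has norm at most $C_1$ and mean zero given the past, so they are orthogonal in $L^2$ and $z_h$ has second moment at most $nC_1^2$.

For \eqref{eq:diff}, take $z_h=Z_h(\theta)-Z_h(\theta')$. This is a sum of at most $n$ terms, each of $L^2$ norm at most $L_S\|\theta-\theta'\|$ by Assumption~\ref{as:score}(ii). Its second moment is therefore at most $n^2L_S^2\|\theta-\theta'\|^2$. \qed

\subsection{Proof of Lemma~\ref{lem:two}}

Both sides are homogeneous of degree one in $(a,b)$, so assume $a+b=1$. Identity~\eqref{eq:identity} holds because the coefficients of $x$ and $y$ on its right-hand side are $a(a+b)$ and $-b(a+b)$. With $\lambda=\log(a/b)$ we have $|a-b|=|\tanh(\lambda/2)|\le|\lambda|/2$, and also $2ab\le1/2$. Hence
\[
\|ax-by\|^2\le\Big(\frac{|\lambda|\,\|ax+by\|+\|x-y\|}2\Big)^2
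\le\frac{\lambda^2}2\|ax+by\|^2+\frac12\|x-y\|^2 .
\]
By convexity, $\|ax+by\|^2\le a\|x\|^2+b\|y\|^2$. \qed

\subsection{Proof of Lemma~\ref{lem:coupling}}

Write $p,p',q,g,g'$ for $p_\theta,p_{\theta'},q_{\theta,\theta'},g(\theta,\cdot),g(\theta',\cdot)$, and let $\delta=\|\theta-\theta'\|$. By Assumption~\ref{as:score}(i) and the mean value theorem, $\log\pi_\theta(a\mid s)$ is $C_1$-Lipschitz in $\theta$. So \eqref{eq:ratio} gives, on every trajectory,
\begin{equation}\label{eq:log}
|\log(p/p')|\le C_1H\delta .
\end{equation}
We use $q\ge m_\alpha(p+p')$, then Lemma~\ref{lem:two} with \eqref{eq:log}, and finally Proposition~\ref{prop:moments} at $\theta$ and at $\theta'$:
\begin{align*}
m_\alpha\,\E_{\tau\sim q}\|D\|^2
&\le\int\frac{\|pg-p'g'\|^2}{p+p'}\,\mathrm d\tau\\
&\le\tfrac12\E_\theta\big[C_1^2H^2\delta^2\|g\|^2+\|g-g'\|^2\big]
+\tfrac12\E_{\theta'}\big[C_1^2H^2\delta^2\|g'\|^2+\|g-g'\|^2\big]\\
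&\le\Rmax^2\big(C_1^4M_5+L_S^2M_4\big)\delta^2 .
\end{align*}
In the last line we conditioned on $H$, which has the same law under both policies. \qed

\subsection{Proof of Lemma~\ref{lem:page}}

Let $e_t=\E\|v_t-\nabla J(\theta_t)\|^2$ and $u_t=\E\|v_t\|^2$. A large batch has mean-square error at most $\nu^2/N$. By \eqref{eq:unbiased}, a recursive step adds to the current error the average of $B$ vectors that, given the past, are independent and centered. Each has conditional second moment at most $\Lp^2\eta^2\|v_t\|^2$. Thus $e_0\le\nu^2/N$ and
\[
e_{t+1}\le\rho\,\frac{\nu^2}N+(1-\rho)\Big(e_t+\frac{\Lp^2\eta^2}B\,u_t\Big).
\]
All these quantities are finite by induction, because $\|\nabla J\|\le\nu$ gives $u_t\le2e_t+2\nu^2$. Unrolling the recursion and summing the geometric series gives
\begin{equation}\label{eq:errors}
e_t\le\frac{\nu^2}N+\frac{\Lp^2\eta^2}B\sum_{s<t}(1-\rho)^{t-s}u_s,
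\qquad
\sum_{t<T}e_t\le\frac{T\nu^2}N+\kappa^2\eta^2\sum_{t<T}u_t .
\end{equation}
By Assumption~\ref{as:smooth},
\begin{align*}
\frac2\eta\big(J(\theta_{t+1})-J(\theta_t)\big)
&\ge2\langle\nabla J(\theta_t),v_t\rangle-L\eta\|v_t\|^2\\
&=\|\nabla J(\theta_t)\|^2-\|v_t-\nabla J(\theta_t)\|^2+(1-L\eta)\|v_t\|^2 .
\end{align*}
Take expectations, sum over $t<T$ and insert \eqref{eq:errors}:
\[
\sum_{t<T}\E\|\nabla J(\theta_t)\|^2
\le\frac{2\Delta}\eta+\frac{T\nu^2}N-\big(1-L\eta-\kappa^2\eta^2\big)\sum_{t<T}u_t .
\]
Since $\kappa\eta\le1$, we have $L\eta+\kappa^2\eta^2\le(L+\kappa)\eta\le1$, so the last term can be dropped. Dividing by $T$ proves the lemma. \qed

\end{document}
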